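\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ECP}{\mathcal{ECP}}
\newcommand{\HH}{\mathcal H}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Las}{\mathrm{Las}}

\title{Lasserre lower bounds for the Equitable Coloring Problem\\ on dense random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far valid inequalities can strengthen the assignment formulation of the Equitable Coloring Problem on $G(n,p)$, for fixed $0<p<1-1/e$. We add the inequalities of M\'endez-D\'iaz, Nasini and Sever\'in, together with every inequality that can be verified on $n^{1/17}$ color classes, and then apply $n^{1/17}$ levels of the Lasserre hierarchy. With high probability the resulting bound is still $\Omega(n/\log^2n)$ below even the ordinary chromatic number. A Branch \& Cut algorithm that solves this relaxation at every node, and branches on variables or on pairs of vertices, needs $2^{n/\ln^{16}n}$ nodes. Both results follow from a deterministic Lasserre lower bound for perfect matchings in hypergraphs that have a well-spread fractional perfect matching.
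\end{abstract}

\section{Introduction and preliminary results}

Let $G=(V,E)$ be a graph with $V=[n]=\{1,\dots,n\}$. An \emph{equitable $k$-coloring}, or $k$-eqcol, splits $V$ into stable sets $C_1,\dots,C_k$, each of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. The \emph{Equitable Coloring Problem} (ECP) \cite{Meyer} asks for the least such $k$, denoted $\chi_{eq}(G)$. Clearly $\chi_{eq}(G)\ge\chi(G)$.

M\'endez-D\'iaz, Nasini and Sever\'in \cite{MNS,MNS2} adapted the coloring model of \cite{MZ} to ECP, found several families of facet-defining inequalities, and tested them in a Branch \& Cut (B\&C) algorithm on random graphs. The cuts shrink the search trees, but instances of medium density remain hard. It is natural to ask whether stronger cuts, or a systematic way of generating them, can make these instances easy.

There is a reason for hope. For fixed $p$, the stable sets of $G(n,p)$ have $O(\log n)$ vertices. Hence $O(\log n)$ levels of the Lasserre (sum-of-squares) hierarchy \cite{Lasserre} describe its stable set polytope exactly. This hierarchy dominates those of Sherali--Adams and Lov\'asz--Schrijver \cite{Laurent}. If polylogarithmically many levels also determined $\chi$ or $\chi_{eq}$, random instances could be solved in quasi-polynomial time.

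As far as we know, the existing lower bounds do not exclude this. Kothari and Manohar \cite{KM} show that degree $O(\eps^2\log n)$ cannot refute $n^{1/2+\eps}$-colorability of $G(n,1/2)$, in a model where a vertex may take several colors; see also \cite{PX}. They also show that degree $O(\log n)$ determines $\chi$ up to a constant factor. Lower bounds of linear degree are known for specially constructed graphs \cite{AO}. On sparse random graphs there are strong lower bounds for resolution \cite{BCMM} and polynomial calculus \cite{CRNPR}. On dense random graphs, McDiarmid \cite{McD} proved that Zykov-type enumeration takes exponential time.

We prove that, for fixed $0<p<1-1/e$, polynomially many levels are needed to determine either $\chi$ or $\chi_{eq}$. The obstacle lies in fitting the color classes together. There is a range of sizes in which stable sets are plentiful and evenly distributed, and yet no family of them partitions $V$. We show that the hierarchy cannot detect this. Section~\ref{s:state} states the results, Section~\ref{s:hyper} proves a general theorem on hypergraphs, and Sections~\ref{s:random} and~\ref{s:bc} apply it.

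A \emph{matching} $M$ of a hypergraph is a set of pairwise disjoint edges, and $V(M)$ is their union. We write $S+v$ for $S\cup\{v\}$, and $S_{<v}$ for the set of elements of $S$ smaller than $v$. ``With high probability'' is abbreviated whp. We use one external tool.

\begin{proposition}[Janson's inequality, {\cite[Theorem 2.14]{JLR}}]\label{p:janson}
Let $\mathcal F$ be a family of vertex sets, and let $I_C$ indicate that $C$ is stable in $G(n,p)$. Put $\mu=\sum_{C\in\mathcal F}\E I_C$ and $\bar\Delta=\sum\E I_CI_{C'}$, where the sum is over ordered pairs of members of $\mathcal F$, possibly equal, with $|C\cap C'|\ge2$. If all members have at least two vertices, then none is stable with probability at most $\exp(-\mu^2/(2\bar\Delta))$.
\end{proposition}

\section{Relaxations of the polytope $\ECP$}\label{s:state}

As in \cite{MNS}, the binary variable $x_{vj}$ says that $v$ has color $j$, the binary variable $w_j$ says that color $j$ is used, and $w_{n+1}=0$. The polytope $\ECP$ is the convex hull of the binary solutions of
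\begin{gather}
\sum_{j}x_{vj}=1,\qquad x_{uj}+x_{vj}\le w_j\quad(uv\in E),\qquad x_{vj}\le w_j,\qquad w_{j+1}\le w_j,\label{e:col}\\
\sum_{l\ge j}\lfloor n/l\rfloor(w_l-w_{l+1})\le\sum_v x_{vj}\le\sum_{l\ge j}\lceil n/l\rceil(w_l-w_{l+1}),\label{e:eq}
\end{gather}
and the objective is to minimize $\sum_jw_j$. The algorithm of \cite{MNS} also breaks symmetry by
\begin{equation}\label{e:sym}
x_{vj}=0\quad(v<j),\qquad x_{vj}\le\sum_{u=j-1}^{v-1}x_{u,j-1}\quad(2\le j\le v).
\end{equation}
In \eqref{e:sym} we use the numbering that comes with $G(n,p)$, which is independent of the edges.

A \emph{partial $k$-eqcol} assigns pairwise disjoint stable sets, of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$, to some of the colors in $[k]$. It determines $w_j=\one[j\le k]$. It also determines $x_{vj}$ whenever $j>k$, or $j$ has a class, or $v$ is covered. A valid inequality for $\ECP$ is \emph{$r$-local} if there are a set $B$ of vertices and a set $J$ of colors, with $|B|+|J|\le r$, such that:
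\begin{itemize}
\item each variable $x_{vj}$ in the inequality has $v\in B$ or $j\in J$;
\item for each $k\le n-2$, the inequality holds for every partial $k$-eqcol that covers $B$ and has a class for each color in $J\cap[k]$.
\end{itemize}
For instance, every inequality $a^\top x\le a_0$ valid for the stable set polytope gives a $1$-local inequality $\sum_va_vx_{vj}\le a_0w_j$.

Let $\Q_r(G)$ consist of \eqref{e:col}--\eqref{e:sym}, all $r$-local inequalities, and the clique, block, $2$-rank, subneighborhood, $S$-color, outside-neighborhood and clique-neighborhood inequalities of \cite{MNS}. Write each constraint as $h\ge0$, using two inequalities for an equation. A \emph{level-$r$ solution} is a linear functional $\pE$ on polynomials of degree at most $2r+2$, taken modulo $x_{vj}^2=x_{vj}$ and $w_j^2=w_j$, such that
\[
\pE[1]=1,\qquad \pE[F^2]\ge0\quad(\deg F\le r+1),\qquad \pE[hF^2]\ge0\quad(\deg F\le r)
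\]
for every constraint $h$. The Lasserre bound $\Las_r(G)$ is the minimum of $\pE[\sum_jw_j]$ over the level-$r$ solutions of $\Q_r(G)$.

For fixed $0<p<1-1/e$, define
\begin{equation}\label{e:par}
\begin{gathered}
b=\frac1{1-p},\qquad \beta=\frac12\min\Bigl\{1,\frac1{\ln b}-1\Bigr\}>0,\qquad \gamma=2\log_b\frac{n}{2\log_bn},\\
s=\lceil\gamma+2\beta\rceil,\qquad k_0=\Bigl\lceil\frac n{s-\beta}\Bigr\rceil .
\end{gathered}
\end{equation}

\begin{theorem}\label{t:main}
Fix $0<p<1-1/e$ and let $G=G(n,p)$. Whp, for every $r\le n^{1/17}$,
\[
\Las_r(G)\le k_0\le\chi(G)-\frac{\beta n}{9\log_b^2n}.
\]
\end{theorem}

Removing constraints can only lower the bound, so the theorem also applies to the ordinary coloring model \eqref{e:col}. The order of the gap to $\chi$ is best possible. Indeed, the $1$-local inequalities $\sum_vx_{vj}\le\alpha(G)w_j$ give the bound $n/\alpha(G)$, and whp both $\alpha(G)$ and $n/\chi(G)$ equal $\gamma+O(1)$ (see \cite{Heckel}).

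A \emph{B\&C tree} is a binary tree in which each inner node branches in one of two ways. It may fix a variable to $0$ and to $1$. Or it may pick two vertices $u,v$, and impose $x_{uj}=x_{vj}$ for all $j$ in one child and $x_{uj}+x_{vj}\le1$ for all $j$ in the other. The tree \emph{proves $\chi_{eq}>k$ at level $r$} if at no leaf does $\Q_r(G)$, with the branching constraints added, have a level-$r$ solution of value at most $k$.

\begin{theorem}\label{t:tree}
Fix $0<p<1-1/e$ and let $G=G(n,p)$. Whp, every B\&C tree that proves $\chi_{eq}>k_0$ at a level $r\le n^{1/17}$ has at least $2^{n/\ln^{16}n}$ leaves. In particular, this holds for every such tree that proves a coloring optimal.
\end{theorem}

We now state the result behind both theorems. Let $\HH$ be a hypergraph on an $n$-set $V$, with positive edge weights $\lambda_C$. Put $d(W)=\sum_{C\supseteq W}\lambda_C$, and let $\Gamma$ be the matrix with entries $\Gamma_{uv}=d(\{u,v\})$. Its diagonal entries are the degrees $d(v)$. We call $\HH$ \emph{$L$-spread} if:
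\begin{itemize}
\item[(S1)] every edge has $2\le|C|\le L$ and $\lambda_C\ge e^{-L}$;
\item[(S2)] $|d(v)-1|\le L^{-4}$ for all $v$, and $d(\{u,v\})\le L/n$ for all $u\ne v$;
\item[(S3)] $\Gamma\succeq I/L$;
\item[(S4)] some $c\in\R^V$ satisfies $\sum_{v\in C}c_v=1$ for every edge $C$.
\end{itemize}
Condition (S4) holds if $\HH$ is uniform, or if some set meets each edge exactly once.

Consider polynomials in variables $y_C$, $C\in\HH$, modulo $y_C^2=y_C$ and $y_Cy_{C'}=0$ for distinct intersecting edges. The monomials $y_M=\prod_{C\in M}y_C$, with $M$ a matching, form a basis. Put $\ell_v=\sum_{C\ni v}y_C$. A \emph{pseudo-matching of level $t$} is a linear functional $\pE$ on polynomials of degree at most $2t$ such that
\[
\pE[1]=1,\qquad \pE[(\ell_v-1)F]=0\quad(v\in V,\ \deg F<2t),\qquad \pE[F^2]\ge0\quad(\deg F\le t).
\]
Its existence means that sum-of-squares proofs of degree $2t$ cannot rule out a perfect matching.

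\begin{theorem}\label{t:hyper}
Let $4\le L=L(n)=n^{o(1)}$. For large $n$, every $L$-spread hypergraph on $n$ vertices has a pseudo-matching of level $\lfloor n^{1/16}\rfloor$.
\end{theorem}

Lower bounds of higher degree are known for perfect matchings in odd complete graphs \cite{Grigoriev} and in random regular graphs of odd order \cite{AR}. They come from reductions from parity constraints. Theorem~\ref{t:hyper} needs no algebraic structure, symmetry or randomness.

\section{Pseudo-matchings of spread hypergraphs}\label{s:hyper}

The proof of Theorem~\ref{t:hyper} has three steps. We solve the linear constraints up to an exponentially small error, by a function whose discrete derivatives are small. We then show that the bounds on the derivatives imply positivity. Finally we remove the error.

Throughout the section $n$ is large. The symbol $\tO(x)$ denotes a quantity of absolute value at most $(L\ln n)^{c}x$, for an absolute constant $c$.

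We may assume that \emph{all degrees equal $1$}. To see this, solve $\Gamma\zeta=(1-d(v))_{v\in V}$. By (S2) and (S3), $\|\zeta\|_1\le\sqrt n\,\|\zeta\|_2\le nL^{-3}$. The $v$-th equation then gives $d(v)|\zeta_v|\le L^{-4}+L^{-2}$, so $|\zeta_v|\le2L^{-2}$. The weights $\lambda_C(1+\sum_{v\in C}\zeta_v)$ lie between $\lambda_C/2$ and $3\lambda_C/2$, and they give degree $1$ to every vertex. We use these weights and replace $L$ by $2L$.

Now $\lambda_C\le1$ and $\sum_C\lambda_C\le n$. Put $P=\Gamma^{-1}$ and $\Gamma'=\Gamma-I$. The rows of $\Gamma'$ have squared norm at most $L^2/n$, and $P=I-\Gamma'+\Gamma'P\Gamma'$. Therefore
\begin{equation}\label{e:flat}
\text{all entries of }\Gamma-I\text{ and of }P-I\text{ are }\tO(1/n).
\end{equation}
We order $V$, write $\lambda^M=\prod_{C\in M}\lambda_C$, and set
\[
\eps=L/n,\qquad t=\lfloor n^{1/16}\rfloor,\qquad T=n^{1/15},\qquad K=n^{1/10},\qquad \delta=n^{-1/3}.
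\]

\subsection{An approximate solution}

We look for moments of the form $\lambda^MZ(V(M))$, where $Z$ is a function on the subsets of $V$. Define
\[
A_vZ(S)=\sum_{C\ni v,\ C\cap S=\varnothing}\lambda_CZ(S\cup C)-Z(S)\quad\text{if }v\notin S,\qquad A_vZ(S)=0\quad\text{if }v\in S.
\]
The linear constraints ask that $A_vZ=0$.

\emph{The operators $A_v$ commute.} Indeed, for distinct $u,v\notin S$, the value $(A_u+I)(A_v+I)Z(S)$ is the sum of $\lambda^MZ(S\cup V(M))$ over the minimal matchings $M$ that cover $\{u,v\}$ and avoid $S$. If $u\in S$, both orders give $(A_v+I)Z(S)$. We use commutativity to solve the overdetermined system by iteration, an idea familiar from Moser's work on commuting circle maps \cite{Moser}.

Let $D_vZ(S)=Z(S+v)-Z(S)$ and $D_U=\prod_{v\in U}D_v$. It is convenient to compute in the algebra $\R[z_v:v\in V]/(z_v^2:v\in V)$. Put $\xi_v=z_v-1$, $z^S=\prod_{v\in S}z_v$ and $\xi^U=\prod_{v\in U}\xi_v$. The function $Z$ defines a linear functional by $\langle z^S\rangle=Z(S)$. For pairwise disjoint $S,U,\{v\}$,
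\begin{equation}\label{e:dict}
D_UZ(S)=\langle z^S\xi^U\rangle,\qquad D_UA_vZ(S)=\sum_{C\ni v}\lambda_C\langle(z^C-1)z^S\xi^U\rangle .
\end{equation}
Telescoping twice gives
\begin{equation}\label{e:eta}
z^C=1+\sum_{u\in C}\xi_u+\eta_C,\qquad\text{where}\quad \eta_C=\sum_{u,u'\in C,\ u<u'}\xi_u\xi_{u'}z^{C_{<u}} .
\end{equation}

Derivatives are measured against the following weights. Let $\phi(W)=\delta$ if $|W|=1$, and $\phi(W)=Kd(W)$ if $|W|\ge2$. Put
\[
\psi(U)=\sum_{\pi}\prod_{W\in\pi}\phi(W),
\]
where $\pi$ runs over the partitions of $U$, so that $\psi(\varnothing)=1$. For $u\notin U$, let $\psi^*(U,u)$ be the contribution to $\psi(U+u)$ of the partitions in which $u$ is not a singleton.

\begin{lemma}\label{l:psi}
Let $|U|\le T$, and let $u,u'$ denote distinct vertices outside $U$.
\begin{itemize}
\item[(a)] $\psi(U+u)=\delta\psi(U)+\psi^*(U,u)$ and $\psi^*(U,u)=K\sum_{\varnothing\ne W\subseteq U}d(W+u)\psi(U\setminus W)$.
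\item[(b)] $\sum_{u\in X}\psi(U+u)=\tO(T)\psi(U)$ whenever $X\subseteq V\setminus U$ and $|X|\le T$.
\item[(c)] $\sum_{u\notin U}\psi^*(U,u)=\tO(TK/\delta)\psi(U)$ and $\sum_{u\notin U}\psi(U+u)\le2n\delta\,\psi(U)$.
\item[(d)] $\psi(U+u+u')\le2\delta^2\psi(U)+2T\bigl(\psi^*(U,u)+\psi^*(U,u')\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) classifies the partitions by the block of $u$.

For (b) and (c), insert $u$ into one of the at most $T$ blocks $W$ of a partition of $U$. We have $\sum_{u\notin W}\phi(W+u)\le KLd(W)$. This bound equals $L\phi(W)$ if $|W|\ge2$, and $(KL/\delta)\phi(W)$ if $|W|=1$. In the latter case we also have $\sum_{u\in X}\phi(W+u)\le TK\eps\le\phi(W)$. Both parts follow, since $TKL\le n\delta^2$.

For (d), the partitions in which neither the block of $u$ nor that of $u'$ meets $U$ contribute at most $(\delta^2+K\eps)\psi(U)\le2\delta^2\psi(U)$. If the block of $u$ meets $U$, deleting $u'$ leaves a partition counted by $\psi^*(U,u)$. There are at most $2T$ ways to put $u'$ back, and none increases the weight, because $\delta\le1$ and $\phi(W+u')\le\phi(W)$. The remaining case is symmetric.
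\end{proof}

For $B\subseteq V$, define
\[
\|Z\|_{B,m}=\max\bigl\{|D_UZ(S)|/\psi(U\cup B):\ S,U,B\text{ pairwise disjoint},\ |S|+|U|\le m\bigr\}.
\]
In these seminorms, $A_v$ is close to $\sum_u\Gamma_{vu}D_u$.

\begin{lemma}\label{l:lin}
Let $m\le T$ and $|B|\le1$. Suppose that $Z$ vanishes on the sets that meet $B$, and that $\|Z\|_{B,m}\le1$. If $S,U,B,\{v\}$ are pairwise disjoint and $|S|+|U|\le m-L$, then
\[
D_UA_vZ(S)=\sum_{u\notin S\cup U\cup B}\Gamma_{vu}D_{U+u}Z(S)+\tO(1/K)\,\psi(U\cup B+v).
\]
\end{lemma}

\begin{proof}
Put $X=S\cup U\cup B$ and $U'=U\cup B$. By Lemma~\ref{l:psi}(a), errors of size $\tO(\delta/K)\psi(U')$ are acceptable. We estimate the terms of \eqref{e:dict}.

The edges through $v$ that meet $X$ have total weight at most $T\eps$. So their terms $-\langle z^S\xi^U\rangle$ contribute at most $T\eps\psi(U')$. The term $\langle z^Cz^S\xi^U\rangle$ of such an edge vanishes if $C$ meets $S\cup B$. Otherwise $W=C\cap U$ is nonempty, and the term equals $\pm D_{U\setminus W}Z(S\cup C)$, because $z_u\xi_u=-z_u$. By Lemma~\ref{l:psi}(a), these terms contribute at most
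\[
\sum_{\varnothing\ne W\subseteq U}d(W+v)\psi(U'\setminus W)\le\psi(U'+v)/K .
\]

For the edges that avoid $X$ we use \eqref{e:eta}. The main term of the lemma equals
\[
\sum_{C\ni v}\lambda_C\sum_{u\in C\setminus X}\langle\xi_uz^S\xi^U\rangle .
\]
The linear part of \eqref{e:eta} gives this sum without the edges that meet $X$. By Lemma~\ref{l:psi}(b), the difference is $\tO(T^2\eps)\psi(U')$.

The terms $\eta_C$ contribute at most $\sum d(\{v,u,u'\})\psi(U'+u+u')$, summed over the pairs $\{u,u'\}$ outside $X$. By Lemma~\ref{l:psi}(c), the pairs containing $v$ give $\tO(\delta)\psi(U'+v)$. By parts (c) and (d), the other pairs give at most
\[
L^2\delta^2\psi(U')+2TL\eps\sum_{u\notin U'}\psi^*(U',u)=\tO\Bigl(\delta^2+\frac{T^2K}{n\delta}\Bigr)\psi(U').
\]
Since $T^2K/(n\delta)=\delta/K$ and $\delta\le1/K$, all the errors are acceptable.
\end{proof}

\begin{lemma}\label{l:sum}
Let $m+|B|\le T$, and let $\|H_v\|_{B+v,m}\le1$ for all $v\notin B$. For $S$ disjoint from $B$, put $H(S)=\sum_{v\in S}H_v(S_{<v})$. Then $\|H\|_{B,m}=\tO(T)$.
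\end{lemma}

\begin{proof}
If $u$ is the largest element of $U$, then
\[
D_UH(S)=D_{U\setminus\{u\}}H_u(S_{<u})+\sum_{v\in S,\ v>u}D_UH_v(S_{<v}).
\]
Thus $|D_UH(S)|\le\psi(U\cup B)+\sum_{v\in S}\psi(U\cup B+v)$. This bound also holds for $U=\varnothing$. Now apply Lemma~\ref{l:psi}(b).
\end{proof}

\begin{lemma}\label{l:step}
Let $L\le m\le T-L$, and suppose that $\|A_vZ\|_{\{v\},m}\le\theta$ for all $v$. Then there is a function $Y$ with $Y(\varnothing)=0$ such that
\[
\|Y\|_{\varnothing,m}=\tO(T)\theta\qquad\text{and}\qquad\|A_v(Z-Y)\|_{\{v\},m-L}=\tO(T/K)\theta\quad\text{for all }v.
\]
\end{lemma}

\begin{proof}
By scaling we may assume $\theta=1$. Put
\[
R_v=A_vZ,\qquad \Phi_v=\sum_uP_{vu}R_u,\qquad Y(S)=\sum_{v\in S}\Phi_v(S_{<v}).
\]
For disjoint $S,U$ with $|S|+|U|\le m$, let $J=V\setminus(S\cup U)$, and let $P_J,\Gamma_J$ be the principal submatrices on $J$. By \eqref{e:flat},
\begin{equation}\label{e:Xi}
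P_J\Gamma_J=I+\Xi,\qquad\text{where all entries of $\Xi$ are }\tO(T/n^2).
\end{equation}
Lemma~\ref{l:psi}(a,c) gives the averaging bound
\begin{equation}\label{e:avg}
\frac1n\sum_{u\in J}\psi(U+u)\le2\delta\psi(U)\le2\psi(U+v)\qquad(v\in J).
\end{equation}

\emph{Step 1: the size of $Y$.} The function $R_u$ vanishes on the sets containing $u$. Hence $D_UR_u(S)=0$ for $u\in S$, and $|D_UR_u(S)|=|D_{U\setminus\{u\}}R_u(S)|\le\psi(U)$ for $u\in U$. So for $v\in J$,
\begin{equation}\label{e:Phi}
D_U\Phi_v(S)=\sum_{u\in J}P_{vu}D_UR_u(S)+\tO(T/n)\psi(U).
\end{equation}
By \eqref{e:flat} and \eqref{e:avg}, $\|\Phi_v\|_{\{v\},m}=\tO(1)$. Lemma~\ref{l:sum} gives $\|Y\|_{\varnothing,m}=\tO(T)$.

\emph{Step 2: $\Phi$ is nearly the gradient of $Y$.} From now on let $|S|+|U|\le m-L$. Put $\omega_{uv}=\psi(U+u+v)$ for distinct $u,v\in J$, and $\omega_{vv}=\delta\psi(U+v)$. For a $J\times J$ matrix $X$, let $\|X\|_\omega=\max|X_{uv}|/\omega_{uv}$. By Lemma~\ref{l:psi}(a,c), $\frac1n\sum_u\omega_{uv}\le3\omega_{u'v}$ for all $u',v\in J$. So multiplying on either side by a matrix with entries at most $1/n$ in absolute value increases $\|\cdot\|_\omega$ by a factor of at most $3$.

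Take $X_{uv}=D_{U+u}R_v(S)$ for $u\ne v$, and $X_{vv}=0$. Then $\|X\|_\omega\le1$. Lemma~\ref{l:lin}, applied to $R_v$ with $B=\{v\}$, gives
\[
D_UA_uR_v(S)=(\Gamma_JX)_{uv}+\tO(1/K)\omega_{uv}\qquad(u\ne v).
\]
Since $A_uR_v=A_vR_u$, we obtain $\|\Gamma_JX-X^\top\Gamma_J\|_\omega=\tO(1/K)$; the diagonal of this matrix is zero. Multiplying on both sides by $P_J$, and using \eqref{e:flat} and \eqref{e:Xi}, we get
\[
\|XP_J-(XP_J)^\top\|_\omega=\tO(1/K).
\]
By \eqref{e:Phi} with $U+u$ in place of $U$, we have $D_{U+u}\Phi_v(S)=(XP_J)_{uv}+\tO(T/(n\delta))\omega_{uv}$ for $u\neq v$. Hence $Q_{uv}=D_u\Phi_v-D_v\Phi_u$ satisfies $\|Q_{uv}\|_{\{u,v\},m-L}=\tO(1/K)$.

For $u\notin S$ we have the two identities
\[
D_uY(S)=\Phi_u(S_{<u})+\sum_{v\in S,\,v>u}D_u\Phi_v(S_{<v}),\qquad
\Phi_u(S)=\Phi_u(S_{<u})+\sum_{v\in S,\,v>u}D_v\Phi_u(S_{<v}).
\]
Their difference is $\sum_{v\in S,\,v>u}Q_{uv}(S_{<v})$. Lemma~\ref{l:sum} with $B=\{u\}$ yields
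\begin{equation}\label{e:grad}
\|D_uY-\Phi_u\|_{\{u\},m-L}=\tO(T/K).
\end{equation}

\emph{Step 3: the new residual.} Let $\mathbf x=(D_UR_u(S))_{u\in J}$. By \eqref{e:Phi} and \eqref{e:grad}, the vector $(D_{U+u}Y(S))_{u\in J}$ equals $P_J\mathbf x+\mathbf e$, with $\mathbf e_u=\tO(T/K)\psi(U+u)$. Apply Lemma~\ref{l:lin} to $Y$ with $B=\varnothing$, and then use \eqref{e:flat}, \eqref{e:Xi} and \eqref{e:avg}. For $v\in J$ this gives
\[
D_UA_vY(S)=(\Gamma_JP_J\mathbf x+\Gamma_J\mathbf e)_v+\tO(T/K)\psi(U+v)=\mathbf x_v+\tO(T/K)\psi(U+v).
\]
Since $\mathbf x_v=D_UA_vZ(S)$, the lemma follows.
\end{proof}

\begin{proposition}\label{p:Z}
There is a function $Z$ with $Z(\varnothing)=1$ and $\|Z-1\|_{\varnothing,T/2}=o(1)$, such that $|A_vZ(S)|\le2^{-T/(4L)}$ for all $v$ and all $|S|\le T/2$.
\end{proposition}

\begin{proof}
Start from $Z_0=1$. Lemma~\ref{l:lin} gives $\|A_vZ_0\|_{\{v\},T-L}\le\theta_0$, with $\theta_0=\tO(1/K)$. Since $T/K=n^{-1/30}$, each application of Lemma~\ref{l:step} at least halves the bound on the residual. We obtain functions $Z_i$ with
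\[
\|A_vZ_i\|_{\{v\},T-(i+1)L}\le2^{-i}\theta_0,\qquad \|Z_{i+1}-Z_i\|_{\varnothing,T-(i+1)L}=2^{-i}\tO(T/K).
\]
Stop at $i=\lfloor T/(3L)\rfloor$.
\end{proof}

We fix this $Z$. For disjoint $S,U$ with $|S|+|U|\le T/2$, it satisfies
\begin{equation}\label{e:smooth}
Z(S)=1+o(1)\qquad\text{and}\qquad|\langle z^S\xi^U\rangle|\le2\psi(U).
\end{equation}
Since $2tL\le T/2$, these bounds apply inside any union of $2t$ edges. Define the linear functional $\E_0$ by $\E_0[y_M]=\lambda^MZ(V(M))$.

\subsection{Positivity}

Let $\mathcal F_i$ be the space of functions on matchings with $i$ edges, with $\|f\|^2=\sum_M\lambda^Mf(M)^2$. Let $\mathcal G_i$ be the space of functions $g(M,v)$, with $|M|=i$ and $v\in V$, that vanish when $v\in V(M)$. Its norm is given by $\|g\|^2=\sum_{M,v}\lambda^Mg(M,v)^2$. We write $g(M,C)=\sum_{v\in C}g(M,v)$. Define $\nabla:\mathcal F_{i+1}\to\mathcal G_i$, with adjoint $\nabla^*$, by
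\[
\nabla f(M,v)=\sum_{C\ni v,\ C\cap V(M)=\varnothing}\lambda_Cf(M+C),\qquad \nabla^*g(M)=\sum_{C\in M}g(M\setminus\{C\},C).
\]
Call a polynomial $F=\sum_{|M|\le t}f(M)y_M$ \emph{harmonic} if, for each $i\ge1$, the restriction of $f$ to matchings with $i$ edges lies in $\ker\nabla$. Decompositions of this kind are a standard device for moment matrices; see for example \cite{Kunisky}.

We have $\mathcal F_{i+1}=\ker\nabla\oplus\operatorname{im}\nabla^*$ and
\[
\sum_M\nabla^*g(M)\,y_M=\sum_{M,v}g(M,v)\,y_M\ell_v .
\]
Replacing $\ell_v$ by $1$ lowers the degree of the right side. Working down from degree $t$, we can therefore write every polynomial of degree at most $t$ as
\begin{equation}\label{e:red}
F+\sum_v(\ell_v-1)F_v,\qquad\text{with $F$ harmonic and }\deg F_v<t.
\end{equation}

\begin{proposition}\label{p:pos}
If $F=\sum_{|M|\le t}f(M)y_M$ is harmonic, then $\E_0[F^2]\ge\frac12\|f\|^2$, where $\|f\|^2=\sum_M\lambda^Mf(M)^2$.
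\end{proposition}

\begin{proof}
Fix a matching $M_0$. Put $f_a(C_1,\dots,C_a)=f(M_0+C_1+\dots+C_a)$ if the edges of $M_0$ and $C_1,\dots,C_a$ are pairwise disjoint and $|M_0|+a\le t$. Otherwise put $f_a=0$. For $m=a+a'$, let
\[
B_{aa'}(M_0)=\frac1{a!\,a'!}\sum_{C_1,\dots,C_m}\Bigl(\prod_i\lambda_{C_i}\Bigr)f_a(C_1,\dots,C_a)f_{a'}(C_{a+1},\dots,C_m)\Bigl\langle z^{V(M_0)}\prod_iz^{C_i}\Bigr\rangle .
\]
Group the pairs of matchings in $F^2$ by their common part $M_0$. Since $z_v^2=0$, this gives
\[
\E_0[F^2]=\sum_{M_0}\lambda^{M_0}\sum_{a,a'\ge0}B_{aa'}(M_0).
\]
By \eqref{e:smooth}, the terms with $a=a'=0$ add up to $(1+o(1))\|f\|^2$.

Let $N_a(M_0)^2=\frac1{a!}\sum\lambda_{C_1}\cdots\lambda_{C_a}f_a(C_1,\dots,C_a)^2$. We claim that for $m\ge1$,
\begin{equation}\label{e:claim}
|B_{aa'}(M_0)|\le2\sigma^mN_a(M_0)N_{a'}(M_0),\qquad\text{where}\quad\sigma=100L^{7/2}t^2n^{-1/6}.
\end{equation}
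This suffices. Indeed, $\sum_{M_0}\lambda^{M_0}N_a(M_0)^2=\sum_M\binom{|M|}a\lambda^Mf(M)^2\le t^a\|f\|^2$. By Cauchy--Schwarz, the terms with $m\ge1$ then total at most $2\sum_{m\ge1}(m+1)(\sigma\sqrt t)^m\|f\|^2$ in absolute value, and $\sigma\sqrt t=n^{-1/96+o(1)}$.

We now prove \eqref{e:claim}, for $a,a'\le t$. With its other arguments fixed, $f_a$ is orthogonal to each function $C\mapsto\one[v\in C]$, with respect to the weights $\lambda$. By (S4) it is also orthogonal to the constants. By \eqref{e:eta} we may therefore replace the factors $z^{C_i}$ by $\eta_{C_i}$, one at a time.

Call $C_1,\dots,C_a$ the \emph{left} edges and the others the \emph{right} edges. We consider only tuples in which the edges on each side are disjoint from one another and from $V(M_0)$. Expanding $\prod_i\eta_{C_i}$ amounts to choosing two positions in each ordered edge. Call these $2m$ positions \emph{slots}. A slot is \emph{shared} if its vertex also lies in an edge of the other side. The vertices of the unshared slots are distinct, and each occurs in only one factor of the expanded term. Let $U$ be the set of these vertices. Writing $\xi=z-1$ at the shared slots and using \eqref{e:smooth}, we bound the term by $2\cdot4^m\psi(U)$.

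A \emph{type} $\tau$ specifies the slots, which of them are shared, and a partition of the unshared ones into blocks. There are at most $L^{2m}(2m+1)^{2m}\le(5tL)^{2m}$ types. A tuple \emph{fits} $\tau$ if the specified positions exist and exactly the specified slots are shared. Let $\kappa_\tau=\prod_W\phi(W)$ on fitting tuples, where $W$ runs over the vertex sets of the blocks, and let $\kappa_\tau=0$ on other tuples. We have shown that
\[
\Bigl|\Bigl\langle z^{V(M_0)}\prod_i\eta_{C_i}\Bigr\rangle\Bigr|\le2\cdot4^m\sum_\tau\kappa_\tau(C_1,\dots,C_m).
\]
Write $\kappa_\tau^2=\kappa^{\rm left}\kappa^{\rm right}$, where both factors vanish on tuples that do not fit. A block lying on one side gives $\phi(W)^2$ to the factor of that side. A block with slots on both sides gives $\phi(W)$ to each.

Fix the right edges. To each block with a left slot, and to each shared left slot, we attach an upper bound of the form
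\[
\sum_X\mu(X)\,\one[\text{the vertices of its left slots lie in }X],
\]
with $|X|\le L$ and with a measure $\mu$ of mass at most $n^{1/3}$ that does not depend on the left edges.
\begin{itemize}
\item For a left singleton $W$, use $\delta^2=\sum_v\delta^2\one[W\subseteq\{v\}]$. The mass is $n\delta^2=n^{1/3}$.
\item For a larger left block $W$, use $\phi(W)^2\le K^2\eps\sum_C\lambda_C\one[W\subseteq C]$. The mass is at most $K^2L$.
\item For a block $W$ with left part $W'$ and a right vertex $v$, use $\phi(W)\le K\sum_{C\ni v}\lambda_C\one[W'\subseteq C]$. The mass is $K$.
\item For a shared left slot with vertex $u$, use $1\le\sum_{i>a}\one[u\in C_i]$. The mass is at most $t$.
\end{itemize}
There are at most $2a$ of these bounds, and their product dominates $\kappa^{\rm left}$. Once the sets $X$ are chosen, each left edge must contain two distinct vertices, each from a given set of size at most $L$. Such edges have total weight at most $L^2\eps$. Hence
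\[
\sum_{C_1,\dots,C_a}\lambda_{C_1}\cdots\lambda_{C_a}\,\kappa^{\rm left}\le(n^{2/3}L^2\eps)^a=(L^3n^{-1/3})^a .
\]
The symmetric bound holds for $\kappa^{\rm right}$. Apply Cauchy--Schwarz to $|f_a|\sqrt{\kappa^{\rm right}}$ and $|f_{a'}|\sqrt{\kappa^{\rm left}}$. This gives
\[
\sum_{C_1,\dots,C_m}\Bigl(\prod_i\lambda_{C_i}\Bigr)|f_a|\,|f_{a'}|\,\kappa_\tau\le(L^3n^{-1/3})^{m/2}\sqrt{a!\,a'!}\;N_a(M_0)N_{a'}(M_0).
\]
Summing over the types proves \eqref{e:claim}.
\end{proof}

\subsection{An exact solution}

Call $g\in\mathcal G_i$ \emph{closed} if, for each matching $M$ with $i-1$ edges, the matrix
\[
h_M(u,v)=\sum_{C\ni u,\ C\cap V(M)=\varnothing}\lambda_C\,g(M+C,v)
\]
is symmetric. Every element of $\mathcal G_0$ is closed. Every $g=\nabla f$ is closed too, since $h_M(u,v)$ is then a sum over pairs of disjoint edges through $u$ and $v$. The converse follows from a computation in the style of Garland \cite{Garland}.

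\begin{lemma}\label{l:exact}
Let $i<2t$. Every closed $g\in\mathcal G_i$ equals $\nabla f$ for some $f$ with $\|f\|\le\sqrt{2L}\,\|g\|$.
\end{lemma}

\begin{proof}
Since $\nabla$ maps into the space of closed functions, it suffices to show that $\|\nabla^*g\|^2\ge\|g\|^2/(2L)$ for closed $g$. We have
\[
\|\nabla^*g\|^2=\sum_{|M|=i}\lambda^M\sum_C\lambda_C\,g(M,C)^2+\sum_{|M|=i-1}\lambda^M\sum_{C\cap C'=\varnothing}\lambda_C\lambda_{C'}\,g(M+C,C')\,g(M+C',C),
\]
where $C$ and $C'$ avoid $V(M)$. Put
\[
\Theta=\sum_{|M|=i}\lambda^M\sum_{C\cap V(M)\ne\varnothing}\lambda_C\,g(M,C)^2 .
\]
Here $g(M,C)^2\le L\sum_{v\in C\setminus V(M)}g(M,v)^2$. The edges through a vertex $v\notin V(M)$ that meet $V(M)$ have weight at most $2tL\eps$. So $\Theta\le2tL^2\eps\|g\|^2$.

By (S3), the first sum is at least $\|g\|^2/L-\Theta$. If we drop the condition $C\cap C'=\varnothing$, the second sum becomes $\sum_M\lambda^M\sum_{u,v}h_M(u,v)h_M(v,u)\ge0$. The added terms total at most
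\[
\sum_{|M|=i-1}\lambda^M\sum_{C\cap C'\ne\varnothing}\lambda_C\lambda_{C'}\,g(M+C,C')^2\le\Theta
\]
in absolute value, because $C$ is the only edge of $M+C$ that meets $C'$. Therefore $\|\nabla^*g\|^2\ge(1/L-4tL^2\eps)\|g\|^2\ge\|g\|^2/(2L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hyper}]
For $f\in\mathcal F_i$, let $\iota f(M,v)=f(M)\one[v\notin V(M)]$, so that $\|\iota f\|\le\sqrt n\,\|f\|$. The functional $\pE[y_M]=\lambda^M\rho_{|M|}(M)$ satisfies the linear constraints if $\rho_0=1$ and $\nabla\rho_{i+1}=\iota\rho_i$ for $i<2t$.

Let $\hat\rho_i(M)=Z(V(M))$, and suppose that $\rho_0,\dots,\rho_i$ have been constructed. Then $\iota\rho_i$ is closed. Indeed, for $i\ge1$ its matrix $h_M(u,v)$ vanishes if $u$ or $v$ lies in $V(M)$, and otherwise it equals
\[
\rho_{i-1}(M)-\sum_{C\ni u,v,\ C\cap V(M)=\varnothing}\lambda_C\rho_i(M+C).
\]
Apply Lemma~\ref{l:exact} to $\iota\rho_i-\nabla\hat\rho_{i+1}$, and add the resulting function to $\hat\rho_{i+1}$. This gives $\rho_{i+1}$.

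Note that $(\nabla\hat\rho_{i+1}-\iota\hat\rho_i)(M,v)=A_vZ(V(M))$ and $\sum_{|M|=i}\lambda^M\le n^i$. By Proposition~\ref{p:Z},
\[
\|\rho_{i+1}-\hat\rho_{i+1}\|\le\sqrt{2L}\,\bigl(\sqrt n\,\|\rho_i-\hat\rho_i\|+n^{(i+1)/2}2^{-T/(4L)}\bigr).
\]
Together with (S1), this shows that all values of $\rho_i-\hat\rho_i$, for $i\le2t$, are at most $e^{\tO(t)}2^{-T/(4L)}$ in absolute value.

Let $F=\sum f(M)y_M$ be harmonic. By (S1), $(\sum_M|f(M)|)^2\le\|f\|^2\sum_{|M|\le t}1/\lambda^M\le e^{\tO(t)}\|f\|^2$. Since $T/t\ge n^{1/240}$,
\[
|\pE[F^2]-\E_0[F^2]|\le e^{\tO(t)}2^{-T/(4L)}\|f\|^2=o(1)\|f\|^2 .
\]
So $\pE[F^2]\ge0$ by Proposition~\ref{p:pos}. By \eqref{e:red} and the linear constraints, the same holds for every polynomial of degree at most $t$.
\end{proof}

\section{Stable sets of random instances}\label{s:random}

From now on $G=G(n,p)$, the parameters are those of \eqref{e:par}, and $k=k_0$. The next bound is the first moment estimate of Panagiotou and Steger \cite{PS}. We include its short proof.

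\begin{lemma}\label{l:chi}
Whp, $\chi(G)\ge k+\beta n/(9\log_b^2n)$.
\end{lemma}

\begin{proof}
Let $k_1=\lfloor n/(\gamma+\beta/2)\rfloor$. There are at most $k_1^n/k_1!$ partitions of $V$ into $k_1$ nonempty classes. Each has at least $n(n/k_1-1)/2$ pairs inside its classes. Since $\log_bk_1=\gamma/2+o(1)$,
\[
\frac1n\log_b\Pr[\chi\le k_1]\le\log_bk_1-\frac{k_1}n\log_b\frac{k_1}e-\frac12\Bigl(\frac n{k_1}-1\Bigr)=-\frac\beta4+o(1).
\]
Finally $k\le n/(\gamma+\beta)+1$, so $k_1-k\ge(1-o(1))\beta n/(8\log_b^2n)$.
\end{proof}

Call a vertex set \emph{admissible} if it has $s-1$ or $s$ vertices, exactly one of which lies in $[k]$. That vertex will name its color, much as in the representatives model \cite{CCF}. Since $n/k=s-\beta+o(1)$, these are the class sizes of a $k$-eqcol. Both sizes are needed, because with a single size $\Gamma$ would be singular.

\begin{proposition}\label{p:random}
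Whp there are a matching $M_0$ of admissible stable sets with $|V(M_0)|=o(n)$, and a weighted hypergraph $\HH_0$ of admissible stable sets on $V\setminus V(M_0)$, such that
\[
\lambda_C\ge e^{-s^3},\qquad |d(v)-1|\le n^{-\beta/4},\qquad d(\{u,v\})=O(s/n)\quad(u\ne v),\qquad\Gamma\succeq\Omega(s^{-2})I .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reference weights.} Let $a\in\{s-2,s-1\}$ be random with mean $\bar a=n/k-1$, so that $\operatorname{Var}a=\beta(1-\beta)+o(1)$. Let $A$ be a uniform $a$-subset of $V\setminus[k]$. For admissible $C$, put $\omega_C=\Pr[A=C\setminus[k]]$. Let $\bar\Gamma$ be the matrix associated with these weights. Its diagonal entries are $1$, because $k\bar a=n-k$. Its off-diagonal entries are $0$ inside $[k]$ and $\Theta(s/n)$ elsewhere.

Take $\zeta\in\R^V$, and let $\bar\zeta$ be its average over $V\setminus[k]$. We have $\zeta^\top\bar\Gamma\zeta=\sum_{j\le k}\E(\zeta_j+\sum_{v\in A}\zeta_v)^2$. The variance formula for sampling without replacement gives
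\[
\zeta^\top\bar\Gamma\zeta=\sum_{j\le k}(\zeta_j+\bar a\bar\zeta)^2+k\bar\zeta^2\operatorname{Var}a+(1-o(1))\sum_{v>k}(\zeta_v-\bar\zeta)^2 .
\]
On the other hand,
\[
\|\zeta\|^2\le2\sum_{j\le k}(\zeta_j+\bar a\bar\zeta)^2+3ks^2\bar\zeta^2+\sum_{v>k}(\zeta_v-\bar\zeta)^2 .
\]
Hence $\bar\Gamma\succeq\Omega(s^{-2})I$.

Let $\Gamma^*$ have diagonal $1$ and off-diagonal entries $b\,\bar\Gamma_{uv}\one[uv\notin E]$. Above the diagonal, the entries of $\Gamma^*-\bar\Gamma$ are independent, centered and $O(s/n)$. Thus $\E\operatorname{tr}(\Gamma^*-\bar\Gamma)^4=O(s^4/n)$, and whp $\Gamma^*\succeq\Omega(s^{-2})I$.

\emph{Step 2: second moments.} Give each admissible stable set the weight $\lambda_C=\omega_Cb^{\binom{|C|}2}\ge e^{-s^3}$. Let $W$ be a set of one or two vertices that lies in some admissible set. Conditioned on $W$ being stable, the mean of $d(W)$ is the corresponding entry of $\Gamma^*$. Its variance, divided by the squared mean, is at most
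\[
\Delta_W=\E\Bigl[b^{\binom{|C\cap C'|}2}\one[C\cap C'\ne W]\Bigr],
\]
where $C,C'\supseteq W$ are independent admissible sets drawn proportionally to $\omega$.

We have $\binom{n-k}a=\Omega(\binom{n-1}a)$, and the nonzero entries of $\bar\Gamma$ exceed $1/n$. So each value of $C'$ has probability $O(s)/\binom{n-|W|}{|C'|-|W|}$. A union bound over the possible intersections gives
\[
\Delta_W\le O(s)\,n^{|W|}\sum_{j=|W|+1}^sg(j),\qquad\text{where}\quad g(j)=\binom sj\frac{s!}{(s-j)!}\,n^{-j}b^{\binom j2}.
\]
Here $g(j+1)/g(j)=(s-j)^2b^j/((j+1)n)$ and $b^s=n^{2-o(1)}$. So $g$ decreases for $j\le s/3$ and increases for $j\ge2s/3$. In between, $g(j)\le(s^2b^{j/2}/n)^j$ is smaller than any fixed power of $1/n$.

For fixed $j$ we have $g(j)=n^{-j+o(1)}$. At the other end, Stirling's formula and $\ln(n/s)=\frac\gamma2\ln b+o(1)$ give
\[
g(s)=n^{s-\gamma-1-2/\ln b+o(1)}\le n^{-2-2\beta+o(1)},
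\]
because $s-\gamma\le1+2\beta$ and $2/\ln b\ge2+4\beta$. As $\beta\le1/2$, we conclude that
\[
\Delta_{\{v\}}\le n^{-1+o(1)},\qquad \Delta_{\{u,v\}}\le n^{-2\beta+o(1)}.
\]
By Cauchy--Schwarz and Markov's inequality, whp
\begin{equation}\label{e:l1}
\sum_{u,v}|\Gamma_{uv}-\Gamma^*_{uv}|\le n^{1-\beta+o(1)}.
\end{equation}

\emph{Step 3: covering a given vertex.} Whp, for every $v$ and every $X\subseteq V\setminus\{v\}$ with $|X|\le n^{1-\beta/3}$, some admissible stable set contains $v$ and avoids $X$. To see this, consider the admissible $s$-sets that contain $v$ and avoid $X$. They all have the same weight $\omega_C$, and their total weight is at least $1-\beta-o(1)\ge1/3$. So $\bar\Delta/\mu^2\le9\Delta_{\{v\}}$ in Proposition~\ref{p:janson}, and the failure probability is at most $\exp(-n^{1-o(1)})$. There are only $\exp(n^{1-\beta/3+o(1)})$ choices of $(v,X)$.

\emph{Step 4: cleaning.} Let $\eps_0=b\max_{u\ne v}\bar\Gamma_{uv}=O(s/n)$. Delete every edge that contains a pair $u\neq v$ with $\Gamma_{uv}>2\eps_0$. Such a pair has $\Gamma_{uv}\le2|\Gamma_{uv}-\Gamma^*_{uv}|$, so the deleted weight is at most $n^{1-\beta+o(1)}$. Each edge affects at most $s^2$ entries. Hence \eqref{e:l1} still holds, and all off-diagonal entries of $\Gamma$ are now at most $2\eps_0$. The off-diagonal part of $\Gamma-\Gamma^*$ therefore has squared Frobenius norm at most $n^{-\beta+o(1)}$.

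At most $n^{1-\beta/2+o(1)}$ vertices now have $|d(v)-1|>n^{-\beta/2}$. By Step 3 we can cover them greedily by a matching $M_0$ of admissible stable sets, with $|V(M_0)|\le n^{1-\beta/3}$. On the index set $V\setminus V(M_0)$, the matrix $\Gamma-\Gamma^*$ has operator norm at most $n^{-\beta/2+o(1)}$.

Finally, delete $V(M_0)$ and all edges that meet it. Each remaining degree drops by at most $2\eps_0n^{1-\beta/3}$. The change in the remaining submatrix of $\Gamma$ has absolute row sums at most $s$ times this, so its norm is at most $n^{-\beta/3+o(1)}$. The resulting hypergraph $\HH_0$ has the stated properties.
\end{proof}

\section{Performance of valid inequalities and Branch \& Cut}\label{s:bc}

We first turn pseudo-matchings into solutions of the relaxation.

\begin{proposition}\label{p:lift}
Let $r\ge2$, let $M_0$ be a matching of admissible stable sets, and let $\HH$ be a hypergraph of admissible stable sets on $V\setminus V(M_0)$ with a pseudo-matching of level $2r$. Set $y_C=1$ for $C\in M_0$, and substitute
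\[
w_j=\one[j\le k],\qquad x_{vj}=\sum_{C\in\HH\cup M_0,\ C\ni v,j}y_C\quad(j\le k),\qquad x_{vj}=0\quad(j>k).
\]
This gives a level-$r$ solution of $\Q_r(G)$ with value $k$.
\end{proposition}

\begin{proof}
Setting $y_C=1$ on $M_0$ gives a pseudo-matching of $\HH\cup M_0$ on $V$. Each $x_{vj}$ is idempotent, because the edges through $j$ pairwise intersect. The substitution does not raise degrees, so squares are nonnegative. It remains to check the constraints.

Let $B\subseteq V$ with $|B|\le r$. Suppose that each $x_{vj}$ with $j\le k$ in a constraint $h\ge0$ has $v\in B$ or $j\in B$. We have $\prod_{v\in B}\ell_v=\sum_My_M$, summed over the minimal matchings covering $B$. Each such $M$ is a partial $k$-eqcol, in which the edge through $j\in[k]$ has color $j$. It determines a value $h(M)$, and $y_Mh=h(M)y_M$. For $\deg F\le r$ it follows that
\begin{equation}\label{e:local}
\pE[hF^2]=\sum_Mh(M)\,\pE[(y_MF)^2].
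\end{equation}
So it is enough that $h(M)\ge0$ for all these $M$. This covers \eqref{e:col}, \eqref{e:eq} and all $r$-local inequalities. It also covers \eqref{e:sym}, because each vertex $j\le k$ has color $j$.

We turn to the families of \cite{MNS}. Apart from the $S$-color inequalities, each inequality concerns one color $j$ and at most one special vertex $u$. If $j>k$, both sides vanish. If $j\le k$, we apply \eqref{e:local} with $B$ consisting of $j$ and $u$. The clique and $2$-rank inequalities, including the two lifted forms, hold because $C_j$ is stable. The block inequalities hold because $u$ has one color. Since $k\le n-2$, the other three families take the following forms.

\emph{Subneighborhood.} For $S\subseteq N(u)$ and $c_l=\min\{\lceil n/l\rceil,\alpha(S)\}$,
\[
c_jx_{uj}+|C_j\cap S|+\sum_{l=j+1}^k(c_j-c_l)x_{ul}\le c_j .
\]
The left side equals $c_j$ if $u\in C_j$. Otherwise it is at most $c_k+(c_j-c_k)$.

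\emph{Outside-neighborhood.} For $c_l=\lfloor n/j\rfloor-\lfloor n/l\rfloor$,
\[
(\lfloor n/j\rfloor-1)x_{uj}-|C_j\setminus N[u]|+\sum_{l=j+1}^kc_lx_{ul}\le c_k .
\]
The left side equals $\lfloor n/j\rfloor-|C_j|\le c_k$ if $u\in C_j$. Otherwise it is at most $c_k$, since $c_l$ is nondecreasing.

\emph{Clique-neighborhood.} For a clique $Q$ disjoint from $N[u]$, an index $i$ with $j\le i\le n-2$, and $c=\lceil n/i\rceil\le\alpha(N(u))+1$,
\[
(c-1)x_{uj}+|C_j\cap(N(u)\cup Q)|+\sum_{l=i+1}^k(c-\lceil n/l\rceil)x_{ul}\le c' .
\]
Here $c'=c$ if $k\ge i$, and $c'=\min\{\lceil n/k\rceil,\alpha(N(u))+1\}\ge c$ if $k<i$. If $u\in C_j$, the left side is at most $c$. If $u\notin C_j$ and $k\ge i$, it is at most $\lceil n/k\rceil+(c-\lceil n/k\rceil)$. If $u\notin C_j$ and $k<i$, only the middle term remains, and it is at most $c'$.

Finally, for a set $S$ of colors with $m=|S\cap[k]|$, the $S$-color inequality reads
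\[
\sum_{j\in S\cap[k]}\sum_vx_{vj}\le m(s-1)+\min\{m,\ n-k(s-1)\}.
\]
The first of these two bounds is the sum of the upper constraints \eqref{e:eq} over $S\cap[k]$. The second follows from the assignment equations and the lower constraints \eqref{e:eq} over $[k]\setminus S$.
\end{proof}

It suffices to prove the two theorems for $r=\lfloor n^{1/17}\rfloor$, since a solution at this level restricts to one at every lower level.

\begin{proof}[Proof of Theorem~\ref{t:main}]
The hypergraph $\HH_0$ of Proposition~\ref{p:random} has at least $n/2$ vertices. It is $s^3$-spread, with (S4) given by the indicator of its vertices in $[k]$. By Theorem~\ref{t:hyper} it has a pseudo-matching of level $\lfloor(n/2)^{1/16}\rfloor\ge2r$. Proposition~\ref{p:lift} gives $\Las_r(G)\le k$, and Lemma~\ref{l:chi} gives the gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tree}]
A \emph{state} is a matching $M$ of admissible stable sets together with a subhypergraph $\HH$ of $\HH_0$ on $V\setminus V(M)$. The initial state is $(M_0,\HH_0)$. A pair of distinct vertices is \emph{joined} if it lies in an edge of $M$, \emph{open} if it lies in an edge of $\HH$, and \emph{separated} otherwise. For an open pair there are two moves.
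\begin{itemize}
\item Join it: move an edge $C$ containing the pair from $\HH$ to $M$, and delete from $\HH$ the vertices of $C$ and all edges that meet $C$.
\item Separate it: delete from $\HH$ all edges that contain the pair.
\end{itemize}
Joined and separated pairs keep their status under later moves.

Let $q=\lfloor n/s^{15}\rfloor$. After at most $q$ moves, at least $n/2$ vertices remain. Each remaining degree has dropped by at most $qs\cdot O(s/n)=O(s^{-13})$. So the remaining submatrix of $\Gamma$ has changed by $O(s^{-12})$ in norm, and $\HH$ is still $s^3$-spread. By Theorem~\ref{t:hyper} and Proposition~\ref{p:lift}, the state gives a level-$r$ solution of value $k$.

In all these solutions, the variables $w_j$, the variables $x_{jj}$, and the $x_{vj}$ with $j>k$ have the same fixed binary values. Every other branching concerns a pair of distinct vertices, the pair for $x_{vj}$ being $\{v,j\}$. If the pair is joined, the solution satisfies the constraints of the child in which the pair shares a color. If the pair is separated, it satisfies those of the other child. Both facts follow from \eqref{e:local}.

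Now walk down the tree from the root, starting with the initial state. At a branching on a fixed variable, or on a joined or separated pair, go to the consistent child without making a move. At a branching on an open pair, go to either child and make the corresponding move. While at most $q$ moves have been made, the current node has a level-$r$ solution of value $k$, so it is not a leaf. Every walk therefore meets at least $q$ binary choices, and different sequences of choices lead to disjoint subtrees. The tree has at least $2^q\ge2^{n/\ln^{16}n}$ leaves.
\end{proof}

These results are asymptotic, and the exponents have not been optimized. They do not cover densities $p\ge1-1/e$, arbitrary Chv\'atal--Gomory cuts, branching on general disjunctions, or the constraints \eqref{e:sym} under a numbering chosen after seeing $G$. We leave open whether Theorem~\ref{t:main} holds up to level $n^{1-o(1)}$.

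\end{document}
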